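# Risk aversion and equilibrium learning in a congested one-armed bandit problem: an application to road choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuum of Bayesian drivers with a common prior choose every day between a safe road with constant travel time and a congestible random road of unknown quality. Travel times take finitely many values, whose probabilities are bounded away from zero and Lipschitz in the flow. We prove that, if drivers can be sorted by risk aversion, the flow converges in probability in every equilibrium, whatever private messages they receive at the end of each day. With finitely many risk attitudes, sorting is also necessary for this to hold for all roads and messages. The limit never exceeds the full-information flow, and we find the best lower bound valid for all priors. Drivers with the same risk attitude reach the full-information flow from their own travel times alone, however impatient they are, provided they accept the empty road in every state. If risk aversion is strictly increasing across drivers, this guarantee is lost unless that flow is the same in all states. A noisy traffic count restores it when risk attitudes have no gap and the least risk averse driver always accepts the empty road.

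*Key words:* bandit problem, congestion, risk aversion, private learning, Wardrop equilibrium, driver information system

*Journal of Economic Literature Classification Numbers:* C73, D83, R41

## 1 Introduction

Since Wardrop [19], traffic has been described as an equilibrium among drivers who know the roads. In practice, a driver gets to know a road by using it, and what she finds there depends on how many others are trying it too. Whether such drivers settle down, and whether they settle at Wardrop's equilibrium, are questions at the meeting point of two streams of research.

The first stream concerns *experimentation*. An isolated decision-maker facing a bandit follows an index rule [9], and may abandon the better arm forever [18]. Chancelier, De Lara and de Palma [5] apply this model to the choice between a safe and a random road. They prove that a more risk averse driver leaves the random road sooner. They expect this way of sorting drivers to be essential under congestion, and leave that extension open.

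The second stream concerns *congestion*. Equilibria of drivers who differ in risk aversion, but know the distribution of travel times, are studied in [6, 7]. For an unknown network state, Wu and Amin [20] and Macault, Scarsini and Tomala [13] obtain convergence and learning results when identical myopic drivers share a public belief. Private information is listed as a further problem in [20]. Meigs et al. [15] design recommendations for finitely many identical, risk neutral, forward-looking drivers. Fudenberg and He [8] show that steady states approach equilibrium as agents become patient and long-lived. With a known state and a convex potential, private signals cannot sustain flows other than equilibrium ones [12, 16].

We combine private experience, impatience, unequal risk aversion and congestion. The usual tools are then missing. There is no public belief whose convergence would settle the flow. There is no index rule, since a driver who has left may return in the hope that others have left too. The usual potential is not available either, because drivers value congestion differently.

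Our model has a continuum of drivers, a common prior, an uncongested safe road, and a random road satisfying the positivity, monotonicity and Lipschitz conditions of Paragraph 3.1. The main result is that *if drivers are sorted by risk aversion, the flow converges in probability in every equilibrium and every information regime* (Theorem 5). Among populations with finitely many risk attitudes, only those which can be sorted have this property on all roads (Theorem 8). We then locate the limit. Three situations illustrate the results.

1. Drivers have the same risk attitude, see only their own travel times, and would always accept the random road if it were empty. Then the flow converges to the full-information flow. No patience and no informed driver are needed (Corollary 11).

2. Drivers see only their own travel times, but differ in risk aversion. The random road may then remain underused, but never overused. We give the exact level of use which is guaranteed for all priors (Theorems 9 and 10).

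3. Drivers also receive a noisy count of the vehicles. If risk attitudes have no gap and the least risk averse driver always accepts the empty road, the limit is the same as if travel times were reported (Theorem 13).

Several ideas have precedents. The convergence proof computes one expectation in two ways, as in agreement theorems [1]. It indexes a lottery by the risk attitude which is indifferent to it, as Aumann and Serrano [2] do with exponential utilities. Congestion acts somewhat like the price in Grossman and Stiglitz [11], letting the uninformed rely on the informed. Without congestion, observing the actions of others is known to help bandit players [4], and diverse preferences are known to make actions informative [10].

Section 2 derives the inequality on risk aversion which replaces the potential. Section 3 states the road choice problem. Convergence is proved in Section 4, and information regimes are compared in Section 5. Section 6 gives an example and Section 7 concludes. Three proofs are placed in the Appendix.

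## 2 Risk aversion and the sorting of drivers

### 2.1 Sorted populations

The safe road $S$ takes time $x_S$. The random road $R$ takes one of the times $x_1<\dots<x_n$, where $x_1<x_S<x_n$. A *lottery* is a probability vector $\nu=(\nu^1,\dots,\nu^n)$ on these times. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm.

A driver with a strictly decreasing utility function $V$ is described by a *gain vector* $u$, which is any positive multiple of $(V(x_i)-V(x_S))_{i\le n}$. She weakly prefers $\nu$ to the safe road if and only if $u\cdot\nu\ge0$.

Drivers have a *rank* $q$, uniformly distributed on $[0,1]$. A *population* is a bounded measurable family of gain vectors $u_q$ and discount factors $\rho_q$ such that, for some constants $\delta$ and $\rho$,
$$u_q^i-u_q^{i+1}\ge\delta>0,\qquad 0<\rho_q\le\rho<1 .$$

**Definition 1.** *The population is* sorted *if $u_{q'}\le u_q$ whenever $q<q'$. It is* strictly sorted *if, in addition, $u_{q'}\neq u_q$.*

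Nothing is assumed about the order of the discount factors.

The Arrow–Pratt order [17], used in [5], gives sorted gain vectors. Indeed, suppose the utilities are differentiable at $x_S$ and normalized by $V_q(x_S)=0$, $V_q'(x_S)=-1$. If $V_{q'}=\varphi\circ V_q$ with $\varphi$ concave, then $\varphi(0)=0$ and $\varphi'(0)=1$. Hence $V_{q'}\le V_q$.

### 2.2 The critical risk aversion of a lottery

Consider a sorted population and put $s(q)=-\sum_i u_q^i$. Then $\|u_q-u_{q'}\|_1=|s(q)-s(q')|$, so we may define $U_{s(q)}=u_q$. Extend $s\mapsto U_s$ by continuity to the closure of its domain, linearly across the gaps, and beyond both ends by adding multiples of $(1,\dots,1)$. We obtain a continuous nonincreasing curve $(U_s)_{s\in\mathbb R}$, containing every $u_q$, with
$$\textstyle\sum_iU_s^i=-s,\qquad U_s^i-U_s^{i+1}\ge\delta .$$

Fix $\varepsilon>0$, and let $\mathcal L_\varepsilon$ be the set of lotteries whose coordinates are all at least $\varepsilon$. For $\nu\in\mathcal L_\varepsilon$, the function $s\mapsto U_s\cdot\nu$ decreases with slope at most $-\varepsilon$. We call its unique zero $\kappa(\nu)$ the *critical risk aversion* of $\nu$. The function $\kappa$ is continuous, hence bounded, on $\mathcal L_\varepsilon$. Moreover,
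$$u_q\cdot\nu\ge0\ \Rightarrow\ U_{\kappa(\nu)}\le u_q,\qquad u_q\cdot\nu\le0\ \Rightarrow\ U_{\kappa(\nu)}\ge u_q. \tag{1}$$

After exponential weighting, $\nu\mapsto U_{\kappa(\nu)}$ is monotone up to an arbitrarily small quadratic error. The weight is the one familiar from the concavification of quasi-concave functions.

**Lemma 2.** *Let $\mu,\nu\in\mathcal L_\varepsilon$, $r=\kappa(\mu)$ and $k=\kappa(\nu)$. For every $\lambda>0$,*
$$\big(e^{-\lambda r}U_r-e^{-\lambda k}U_k\big)\cdot(\mu-\nu)\le e^{-\lambda k}\,\frac{\|\mu-\nu\|^2}{4\lambda\varepsilon}.$$

**Proof.** Put $d=r-k$, $v=U_k-U_r$ and $\Delta=\|\mu-\nu\|$. The coordinates of $v$ have the sign of $d$ and sum to $d$. Since $U_r\cdot\mu=U_k\cdot\nu=0$, the left side equals $e^{-\lambda k}A$, where $A=e^{-\lambda d}\,v\cdot\nu-v\cdot\mu$.

If $d\ge0$, then $v\cdot\mu\ge\varepsilon d$, and
$$A=e^{-\lambda d}\big[v\cdot(\nu-\mu)-(e^{\lambda d}-1)\,v\cdot\mu\big]\le e^{-\lambda d}\big[d\Delta-\lambda\varepsilon d^2\big].$$
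If $d<0$, then $v\cdot\nu\le-\varepsilon|d|$, and
$$A=v\cdot(\nu-\mu)+(e^{\lambda|d|}-1)\,v\cdot\nu\le|d|\Delta-\lambda\varepsilon d^2 .$$
In both cases $A\le\Delta^2/(4\lambda\varepsilon)$. □

## 3 Road choice problem statement

### 3.1 Basic notations

The random road has an unknown permanent *state* $p$ in a standard Borel space $\mathcal P$. The state is drawn from a common prior $\pi_0$. The *flow* $m_t\in[0,1]$ is the mass of drivers on $R$ in period $t=0,1,\dots$

In state $p$ and at flow $m$, the travel time has law $\nu(p,m)$. We assume throughout that $\nu$ is measurable and that, for some $\varepsilon,L>0$:

- **(A1)** $\nu(p,m)\in\mathcal L_\varepsilon$.
- **(A2)** If $m<m'$, then $\nu(p,m')$ is stochastically larger than $\nu(p,m)$, and different from it.
- **(A3)** $\|\nu(p,m)-\nu(p,m')\|\le L|m-m'|$.

Let $U$ satisfy $U^i-U^{i+1}\ge\delta$, and let $m\le m'$. The partial sums $F^i$ of $\nu(p,m)-\nu(p,m')$ are nonnegative by (A2). Each coordinate of this vector is at most $\max_iF^i$ in absolute value. Summation by parts therefore gives
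$$U\cdot\big(\nu(p,m)-\nu(p,m')\big)=\sum_{i<n}(U^i-U^{i+1})F^i\ge\delta\,\|\nu(p,m)-\nu(p,m')\|. \tag{2}$$
With (A3), we deduce that for all $m,m'$,
$$(m-m')\;U\cdot\big(\nu(p,m)-\nu(p,m')\big)\le-\frac\delta L\,\|\nu(p,m)-\nu(p,m')\|^2. \tag{3}$$

Travel times of different drivers may be correlated through a *common condition* $Z_{t+1}$, such as the weather in period $t$. Given $p$, the variables $Z_1,Z_2,\dots$ are i.i.d. with values in a finite set. The flow $m_t$ is a function of $(p,Z_1,\dots,Z_t)$. We write
$$\mathcal F=\sigma(p,Z_1,Z_2,\dots),\qquad \nu_t=\nu(p,m_t).$$

We follow a representative driver. Her rank $q$ and her private randomization $\zeta$ are uniform on $[0,1]$, independent of each other and of $\mathcal F$. Her decision $a_t$ is $1$ for $R$ and $0$ for $S$. Let $X_{t+1}$ be the time she would need on $R$ in period $t$. Her experienced time $Y_{t+1}$ is $X_{t+1}$ if $a_t=1$, and $x_S$ otherwise.

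### 3.2 Information regimes

At the end of period $t$, the driver observes $Y_{t+1}$ and a private *message* $\xi_{t+1}$ from a finite set. Given $\mathcal F$ and her past, $(X_{t+1},\xi_{t+1})$ is drawn from a law which depends measurably on $(q,p,Z_{t+1},m_t)$ and continuously on $m_t$. The law of $X_{t+1}$ does not depend on $q$, and its average over $Z_{t+1}$ is $\nu_t$. Thus
$$\mathbb P(X_{t+1}=x_i\mid\mathcal G_t)=\nu_t^i,\qquad\text{where }\ \mathcal G_t=\sigma\big(p,q,\zeta,(Z_s,X_s,\xi_s)_{s\le t}\big). \tag{4}$$

Any such specification of the messages is an *information regime*. We single out three.

1. *Local information:* there are no messages.
2. *Traffic counts:* $\xi_{t+1}$ is a number with $\mathbb E[\xi_{t+1}\mid\mathcal G_t]=m_t$. For example, the driver hears which road one randomly chosen person took.
3. *Global information:* $\xi_{t+1}=X_{t+1}$.

The first and third extend the regimes of the same names in [5]. The information of the driver is
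$$\mathcal H_t=\sigma\big(q,\zeta,(Y_s,\xi_s)_{s\le t}\big),\qquad\mathcal H=\sigma\Big(\bigcup_t\mathcal H_t\Big).$$

### 3.3 Equilibrium

A *strategy* gives each $a_t$ as a measurable function of $q$, $\zeta$ and $(Y_s,\xi_s)_{s\le t}$. A driver may change roads as often as she likes.

**Definition 3.** *An* equilibrium *is a strategy and a flow process such that:*

1. *given the flow process, the strategy maximizes $\mathbb E[\sum_t\rho_q^t\,a_t\,u_q\cdot\nu_t\mid q]$ for almost every $q$;*
2. *$m_t=\mathbb E[a_t\mid\mathcal F]$ for all $t$.*

By (4), this criterion is expected discounted utility, up to a positive affine transformation.

**Proposition 4.** *An equilibrium exists for every population, prior and information regime.*

The proof is in Appendix A.1.

## 4 Risk aversion and the convergence of flows

**Theorem 5.** *Assume that the population is sorted. For every prior, information regime and equilibrium, $m_t$ converges in $L^1$, and so in probability, to a random variable $m_\infty$.*

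The proof compares the lottery which a driver meets on the days she takes $R$ with the lottery offered by $R$ over all days. If the flow keeps fluctuating, drivers as a whole get the worse days, since more of them are present on those days. We show that this is incompatible with individual optimality.

### 4.1 Two consequences of optimality

**Lemma 6.** *In equilibrium, for every $T$,*
$$\mathbb E\Big[\sum_{t\ge T}\rho^{t-T}a_t\,u_q\cdot\nu_t\,\Big|\,\mathcal H_T\Big]\ge0,\qquad \mathbb E\Big[\sum_{t\ge T}\rho^{t-T}(1-a_t)\,u_q\cdot\nu_t\,\Big|\,\mathcal H_T\Big]\le0. \tag{5}$$

**Proof.** On any event of $\mathcal H_T$, the driver could take $S$ forever, or $R$ forever, from period $T$ on. Neither change is profitable. This gives (5) with $\rho_q$ in place of $\rho$.

For a bounded sequence $(A_t)$, put $W_T=\sum_{t\ge T}\rho_q^{t-T}A_t$. Then
$$\sum_{t\ge T}\rho^{t-T}A_t=W_T+(\rho-\rho_q)\sum_{j\ge1}\rho^{j-1}W_{T+j}.$$
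The coefficients are nonnegative and $\mathcal H_0$-measurable, so (5) follows. □

### 4.2 Long-run averages

Fix two sequences of integers $T_j,T_j'\to\infty$ and a free ultrafilter on the indices $j$. For a uniformly bounded process $A=(A_t)$, let $\overline A$ be the weak limit in $L^2$, along the ultrafilter, of
$$\frac{1-\rho}2\sum_{l\ge0}\rho^l\big(A_{T_j+l}+A_{T_j'+l}\big). \tag{6}$$
It exists by weak compactness. The following properties are immediate from the definition.

- The map $A\mapsto\overline A$ is linear and order preserving. Hence $(\overline{AB})^2\le\overline{A^2}\;\overline{B^2}$.
- It commutes with conditional expectation given a fixed $\sigma$-field, and with multiplication by a fixed bounded random variable. In particular, it preserves $\mathcal F$-measurability and $\mathcal H$-measurability.
- If $A_t\to A_\infty$ weakly in $L^2$, then $\overline A=A_\infty$. In particular, $\overline A=0$ for bounded martingale differences, since these are orthogonal.

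Relations between random variables are understood almost surely.

**Lemma 7.** *In equilibrium, $\overline a$ and $\overline{a\nu}$ are $\mathcal H$-measurable, and*
$$u_q\cdot\overline{a\nu}\ge0,\qquad\mathbb E\big[u_q\cdot\overline{(1-a)\nu}\,\big|\,\mathcal H\big]\le0, \tag{7}$$
$$\mathbb E[\overline a\mid\mathcal F]=\overline m,\qquad\mathbb E[\overline{a\nu}\mid\mathcal F]=\overline{m\nu}. \tag{8}$$

**Proof.** The variables $a_t$ and $a_t\mathbf 1_{\{X_{t+1}=x_i\}}$ are $\mathcal H$-measurable. By (4), the latter differs from $a_t\nu_t^i$ by a bounded martingale difference. This proves the measurability statement.

Let $B\in\mathcal H_N$. Once $T_j,T_j'\ge N$, we may integrate (5) over $B$ at these two dates. In the limit,
$$\mathbb E[\mathbf 1_B\,u_q\cdot\overline{a\nu}]\ge0,\qquad\mathbb E[\mathbf 1_B\,u_q\cdot\overline{(1-a)\nu}]\le0.$$
These inequalities extend to all $B\in\mathcal H$ by the monotone class theorem. This gives (7), because $u_q\cdot\overline{a\nu}$ is $\mathcal H$-measurable.

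Finally, (8) follows from $\mathbb E[a_t\mid\mathcal F]=m_t$ and the $\mathcal F$-measurability of $\nu_t$. □

### 4.3 Proof of Theorem 5

Put $\mu=\overline{a\nu}/\overline a$ where $\overline a>0$, and let $\mu$ be the uniform lottery elsewhere. By (A1), both $\mu$ and $\overline\nu$ belong to $\mathcal L_\varepsilon$. Define
$$r=\kappa(\mu),\qquad k=\kappa(\overline\nu),\qquad D=\overline a\,(\mu-\overline\nu),\qquad\nu^*=\nu(p,\overline m),\qquad\Sigma=\overline{\|\nu-\nu^*\|^2}.$$
All these variables are bounded. The variable $r$ is $\mathcal H$-measurable, while $k$, $\nu^*$ and $\Sigma$ are $\mathcal F$-measurable. Fix $\lambda>L/(\delta\varepsilon)$.

*Step 1: conditioning on the driver's information.* Where $\overline a>0$, we have $u_q\cdot\mu\ge0$ by (7), hence $U_r\le u_q$ by (1). Also $U_r\cdot\overline{a\nu}=0$ and $\overline{(1-a)\nu}\ge0$. Therefore
$$U_r\cdot D=-\overline a\;U_r\cdot\overline\nu=-\overline a\;U_r\cdot\overline{(1-a)\nu}\ \ge\ -\overline a\;u_q\cdot\overline{(1-a)\nu}.$$
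Since $e^{-\lambda r}\overline a$ is nonnegative and $\mathcal H$-measurable, (7) gives
$$\mathbb E[e^{-\lambda r}\,U_r\cdot D]\ge0. \tag{9}$$

*Step 2: conditioning on the road.* By (8),
$$\mathbb E[D\mid\mathcal F]=\overline{m\nu}-\overline m\,\overline\nu=\overline{(m-\overline m)(\nu-\nu^*)}.$$
Apply (3) with $U=U_k$ to the flows $m_t$ and $\overline m$, and take long-run averages. We obtain
$$\mathbb E[e^{-\lambda k}\,U_k\cdot D]\le-\frac\delta L\,\mathbb E[e^{-\lambda k}\,\Sigma]. \tag{10}$$

*Step 3: comparison.* Since $a_t^2=a_t$, the Cauchy–Schwarz inequality gives, for each $i$,
$$\overline a^{\,2}(\mu^i-\nu^{*i})^2=\Big(\overline{a(\nu^i-\nu^{*i})}\Big)^2\le\overline a\,\Sigma .$$
Thus $\overline a\,\|\mu-\nu^*\|^2\le\Sigma$. In the same way $\|\overline\nu-\nu^*\|^2\le\Sigma$. Hence $\overline a\,\|\mu-\overline\nu\|^2\le4\Sigma$.

Multiplying the inequality of Lemma 2 by $\overline a$, we get
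$$e^{-\lambda r}\,U_r\cdot D\le e^{-\lambda k}\,U_k\cdot D+e^{-\lambda k}\frac{\Sigma}{\lambda\varepsilon}.$$
With (9) and (10), this yields
$$0\le\Big(\frac1{\lambda\varepsilon}-\frac\delta L\Big)\,\mathbb E[e^{-\lambda k}\,\Sigma].$$
The factor in parentheses is negative, so $\Sigma=0$.

*Step 4: conclusion.* By (6), the equality $\mathbb E[\Sigma]=0$ implies that $\nu_{T_j}$ and $\nu_{T_j'}$ both tend to $\nu^*$ in $L^2$ along some subsequence. They do so almost surely along a further subsequence. The map $\nu(p,\cdot)$ is continuous and injective on $[0,1]$. Hence $m_{T_j}$ and $m_{T_j'}$ both tend to $\overline m$ along that subsequence, and
$$\liminf_j\mathbb E|m_{T_j}-m_{T_j'}|=0.$$
The two sequences were arbitrary, so $(m_t)$ is a Cauchy sequence in $L^1$. □

### 4.4 Sorting is necessary

**Theorem 8.** *Consider a population made of finitely many classes of positive mass, each with one gain vector. The following statements are equivalent.*

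1. *The population is sorted, after reordering the classes and rescaling their gain vectors.*
2. *The flow converges in probability for every road satisfying (A1)–(A3), every prior, every information regime and every equilibrium.*

*If they fail, there are a road with a single state, an information regime and an equilibrium in which $m_1,m_2,\dots$ are i.i.d. and not constant.*

The proof is in Appendix A.2. It shows that statement 1 amounts to nested sets of accepted lotteries, which is Yaari's comparison of risk aversion [21] at the point $x_S$.

## 5 A comparison of information regimes

From now on the population is sorted. Let
$$g(q,m,p)=u_q\cdot\nu(p,m).$$
This function is nonincreasing in $q$. It is continuous and, by (2), strictly decreasing in $m$. If the population is strictly sorted, (A1) makes it strictly decreasing in $q$.

The *full-information flow* is
$$w(p)=\sup\{q\in[0,1]:g(q,q,p)>0\},\qquad\sup\emptyset=0.$$
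Monotonicity in $q$ and continuity in $m$ give Wardrop's conditions
$$g(q,w(p),p)\ge0\ \text{ for }q<w(p),\qquad g(q,w(p),p)\le0\ \text{ for }q>w(p). \tag{11}$$
We write $w$ for the random variable $w(p)$, and $w_-$, $w_+$ for the infimum and supremum of $w(p)$ over $\mathcal P$. Define also
$$q^*=\sup\{q\in[0,1]:g(q,w(p),p)\ge0\text{ for all }p\in\mathcal P\}. \tag{12}$$
Drivers below $q^*$ accept the random road at its full-information flow in every state. By (11), $q^*\ge w_-$.

Put $g_\infty=g(q,m_\infty,p)$. By Theorem 5, $\overline\nu=\nu(p,m_\infty)$ and $\overline{a\nu}=\overline a\,\nu(p,m_\infty)$. Lemma 7 becomes
$$\overline a\,g_\infty\ge0,\qquad\mathbb E[(1-\overline a)\,g_\infty\mid\mathcal H]\le0,\qquad\mathbb E[\overline a\mid\mathcal F]=m_\infty. \tag{13}$$

### 5.1 Bounds common to all regimes

**Theorem 9.** *For a sorted population, and for every prior, information regime and equilibrium,*
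$$\min\{w,q^*\}\le m_\infty\le w. \tag{14}$$
*Moreover, with $y^-=\max\{-y,0\}$,*
$$\delta\;\mathbb E\big[(w-m_\infty)\,\|\nu(p,w)-\nu(p,m_\infty)\|\big]\le\mathbb E\big[\mathbf 1_{\{q<w_+\}}\,g(q,w,p)^-\big]. \tag{15}$$

**Proof.** On $\{m_\infty>w\}$, every rank $q>w$ has $g_\infty<0$, hence $\overline a=0$ by (13). On this event we then have $m_\infty=\mathbb E[\overline a\mid\mathcal F]\le w$. So the event is null.

For $q<q^*$, it follows that $g_\infty\ge g(q,w,p)\ge0$. The second relation in (13) then forces
$$(1-\overline a)\,g_\infty=0\quad\text{on }\{q<q^*\}. \tag{16}$$
On $\{m_\infty<w\}$ these ranks have $g_\infty>0$, hence $\overline a=1$. Thus $m_\infty\ge q^*$ on that event, which proves (14).

Let $N=\|\nu(p,w)-\nu(p,m_\infty)\|$. By (2), $g_\infty\ge g(q,w,p)+\delta N$. Therefore
$$0\ge\mathbb E[\mathbf 1_{\{q<w_+\}}(1-\overline a)\,g_\infty]\ge\delta\,\mathbb E[\mathbf 1_{\{q<w_+\}}(1-\overline a)\,N]-\mathbb E[\mathbf 1_{\{q<w_+\}}\,g(q,w,p)^-].$$
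Since $\mathbb E[\mathbf 1_{\{q<w_+\}}(1-\overline a)\mid\mathcal F]\ge w-m_\infty$, we obtain (15). □

The lower bound has a simple meaning. Overuse cannot last, because users observe it. A driver below $q^*$ therefore knows that the road will eventually be acceptable to her, even if she knows nothing about its state.

### 5.2 Locally informed drivers

The lower bound in (14) is the best one which holds for all priors.

**Theorem 10.** *Assume that the population is sorted and locally informed.*

1. *Let $q^*<k\le1$. There are a state $p_0$ and $\eta>0$ such that, if $\pi_0(\{p_0\})\ge1-\eta$, then $m_t\le k$ for all $t$ in every equilibrium.*
2. *We have $m_\infty=w$ for all priors and all equilibria if and only if $q^*\ge w_+$.*

**Proof.** 1. By (12), there is a state $p_0$ with $\gamma=-g(k,w(p_0),p_0)>0$. Put $w_0=w(p_0)$, $\nu^\circ=\nu(p_0,w_0)$ and $U=U_{\kappa(\nu^\circ)}$. By (1) and (11), $U\ge u_q$ for $q>w_0$ and $U\le u_q$ for $q<w_0$.

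Integrate the first inequality of (5) over $\{q>w_0\}$ and the second over $\{q<w_0\}$. Both remain true with $U$ in place of $u_q$. Subtracting them gives
$$\mathbb E\sum_{t\ge T}\rho^{t-T}(m_t-w_0)\,U\cdot\nu_t\ge0 .$$
On $\{p=p_0\}$, (3) gives $(m_t-w_0)\,U\cdot\nu_t\le-(\delta/L)\|\nu_t-\nu^\circ\|^2$. Elsewhere this quantity is at most $\|U\|$. Hence, for every $T$,
$$\mathbb E\|\nu_T-\nu^\circ\|^2\le C\eta,\qquad C=1+\frac{L\|U\|}{\delta(1-\rho)} .$$

Let $B_T$ be the event that $q\ge k$ and that the driver takes $R$ for the first time in period $T$. She observes nothing before that period. So $B_T$ depends only on $(q,\zeta)$, and is independent of $\mathcal F$. On $B_T$ we have $u_q\cdot\nu_t\le-\gamma+\|u_k\|_1\|\nu_t-\nu^\circ\|$. If $\mathbb P(B_T)>0$, it follows that
$$\mathbb E\Big[\sum_{t\ge T}\rho^{t-T}a_t\,u_q\cdot\nu_t\,\Big|\,B_T\Big]\le-\gamma+\frac{\|u_k\|_1\sqrt{C\eta}}{1-\rho}.$$
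For small $\eta$, chosen independently of $T$ and of the equilibrium, this contradicts (5). Thus almost no driver above $k$ ever takes $R$.

2. If $q^*\ge w_+$, apply (14). Otherwise, choose $k$ and $p_1$ with $q^*<k<w(p_1)$. Apply assertion 1 to the prior with weights $1-\eta$ on $p_0$ and $\eta$ on $p_1$. □

**Corollary 11.**

1. *Suppose that all drivers have the same gain vector $u$, and that $u\cdot\nu(p,0)\ge0$ for all $p$. Then $m_\infty=w$ for every prior, information regime and equilibrium.*
2. *Suppose that the population is strictly sorted. Then $q^*=w_-$. Hence local information gives $m_\infty=w$ for all priors and equilibria only if $w$ is constant.*

**Proof.** 1. We have $u\cdot\nu(p,w(p))\ge0$, by (11) if $w(p)>0$ and by assumption otherwise. So $q^*=1$.

2. If $q>w_-$, choose $p$ and $q'$ with $w(p)<q'<q$. Then $g(q,w(p),p)<g(q',w(p),p)\le0$. □

Thus, for identical drivers who accept the empty road, congestion removes the aggregate effect of the incomplete learning found in [18]. Inequality (15) bounds the shortfall when drivers are only nearly identical.

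Theorem 10 uses pessimistic priors. In the following setting, the failure occurs for every prior with full support.

**Proposition 12.** *Assume that the population is strictly sorted and locally informed, that $\mathcal P$ is finite, that $\pi_0$ charges every state, and that there is no common condition ($Z_t$ is constant). In every equilibrium, $m_\infty<w(p)$ in every state $p$ such that $w(p)>w_-$.*

The proof is in Appendix A.3.

### 5.3 Traffic counts versus global information

**Theorem 13.** *For a sorted population, the following hold for every prior and every equilibrium.*

1. *Under global information, $m_\infty=w$.*
2. *Under traffic counts, almost surely $m_\infty=w$, or $m_\infty=0$, or $m_\infty$ is a discontinuity point of $q\mapsto u_q$.*
3. *Under traffic counts, if $q\mapsto u_q$ is continuous and $g(0,0,p)\ge0$ for all $p$, then $m_\infty=w$.*

**Proof.** 1. The coordinate $\nu^i(p,m_\infty)$ is the long-run average of $\mathbf 1_{\{\xi_{t+1}=x_i\}}$, so $g_\infty$ is $\mathcal H$-measurable. By (13), $\overline a=1$ wherever $g_\infty>0$. On $\{m_\infty<w\}$ this applies to all $q<w$, and gives $m_\infty\ge w$. So this event is null.

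2 and 3. Write $M=m_\infty$. It is the long-run average of the messages, so it is measurable for both $\mathcal F$ and $\mathcal H$. For assertion 2, let $B$ be the event that $0<M<1$ and that $q\mapsto u_q$ is continuous at $M$. For assertion 3, let $B=\{M<1\}$. In both cases,
$$g(M,M,p)\ge0\ \text{ on }B,\quad\text{with strict inequality where }M<w. \tag{17}$$
Indeed, if $M>0$, then $g(q',M,p)\ge0$ for all $q'<M\le w$, and we let $q'$ increase to $M$. The case $M=0$ is the hypothesis of assertion 3. Strictness follows from the definition of $w$.

For $h>0$, put $B_h=B\cap\{M+h\le1\}$. Let $G=g(M+h,M,p)$ on $B_h$ and $G=0$ elsewhere. On $B_h$, we have $G\ge g_\infty$ for ranks above $M+h$, and $G\le g_\infty$ for the other ranks. Since $B_h\cap\{q\le M+h\}$ belongs to $\mathcal H$, (13) gives
$$\mathbb E[\mathbf 1_{\{q>M+h\}}\,\overline a\,G]\ge0,\qquad\mathbb E[\mathbf 1_{\{q\le M+h\}}(1-\overline a)\,G]\le0 .$$
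Subtract, and condition on $\mathcal F$:
$$0\le\mathbb E\big[(\overline a-\mathbf 1_{\{q\le M+h\}})\,G\big]=-h\,\mathbb E[G].$$
So $\mathbb E[G]\le0$. Letting $h$ decrease to $0$, we obtain $\mathbb E[\mathbf 1_B\,g(M,M,p)]\le0$. By (17), $M=w$ on $B$. Finally, $M=1$ implies $M=w$ by (14). □

### 5.4 Risk aversion and the benefit of information

In period $t$, a driver's expected gain over the safe road is $a_t\,u_q\cdot\nu_t$. If everybody knew the state, it would be $\max\{g(q,w,p),0\}$.

**Corollary 14.** *Consider any equilibrium of a sorted population, in any information regime.*

1. *On $\{q<q^*\}$, the gain converges in probability to $g_\infty$. This is at least the full-information gain, and strictly more where $m_\infty<w$.*
2. *On $\{q>w\}$, the full-information gain is zero, and the negative part of the equilibrium gain tends to zero in probability.*

**Proof.** Let $A$ be a bounded nonnegative process. If $\overline A=0$ for every choice of the sequences in (6), then $\mathbb E[A_t]\to0$. By (16), this applies to $A_t=\mathbf 1_{\{q<q^*\}}(1-a_t)g_\infty$. By (13), it applies to $A_t=a_t\,g_\infty^-$. We conclude with (14) and the convergence of $u_q\cdot\nu_t$ to $g_\infty$. □

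In the long run, revealing the state to everybody can therefore help only the drivers of intermediate risk aversion, with ranks between $q^*$ and $w$. Whenever it changes the limit flow, it hurts the drivers below $q^*$.

## 6 Numerical illustration

We take the travel times of [5]: 10 or 22 minutes on $R$, and 20 minutes on $S$. With two outcomes, a gain vector can be written $(1-c,-c)$. Here $c$ is the probability of the short time which makes the driver indifferent. For constant absolute risk aversion $\theta$, with time in hours,
$$c=\frac{1-e^{-\theta/30}}{1-e^{-\theta/5}} .$$

Let the short time have probability $p-m/2$, where $p$ is $0.6$ or $0.8$ with equal prior weights. There is no common condition. Let $c_q=0.4+\sigma(q-1/2)$, so that $\sigma$ measures the dispersion of risk aversion. Then
$$w(p)=\frac{p-0.4+\sigma/2}{1/2+\sigma}.$$

In the bad state, (14) gives $m_\infty=w_-$ in every regime. In the good state, (15) reduces to
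$$w_+-m_\infty\le\sqrt\sigma\,(w_+-w_-).$$
With Proposition 12 and Theorem 13, we obtain the following rounded values. They hold for all discount factors and all equilibria.

| $\sigma$ | Limit in the bad state | Limit in the good state, local information | Limit in the good state, counts or global information |
|---|---|---|---|
| 0 | 0.400 | 0.800 | 0.800 |
| 0.01 | 0.402 | in $[0.755,\ 0.794)$ | 0.794 |
| 0.25 | 0.433 | in $[0.567,\ 0.700)$ | 0.700 |

For $\sigma=0$, the short time has limit probability $0.4$ in both states. A late trip thus tells a driver almost nothing about the state, and yet the flow is twice as large when the road is good.

## 7 Conclusion

Sorting by risk aversion plays the role that was anticipated in [5]. In our model it makes every equilibrium flow converge, and with finitely many classes it is exactly the condition for this to hold on all roads and in all regimes. The distribution of risk aversion then determines what personal experience can guarantee: the full-information flow is reached for all priors if and only if $q^*\ge w_+$. Under the conditions of Theorem 13, counting vehicles gives the same limit flow as reporting travel times.

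Some questions remain open. We obtain convergence in probability, with no rate, and we do not know whether it is almost sure. Assumption (A1) excludes states arbitrarily close to the boundary of the simplex, such as those of an untruncated beta prior. Finally, Lemma 2 relies on comparing each lottery with one sure travel time. A congested safe road, or several random roads, would require another argument.

## A Proofs

### A.1 Proof of Proposition 4

We use distributional strategies, as in [14]. Let $\mathbb S$ be the compact metrizable set of maps from finite observation histories to $\{0,1\}$. Let $\mathbb M$ be the set of probabilities on $[0,1]\times\mathbb S$ with uniform first marginal. It is convex and weakly compact.

Suppose that $f(q,s)$ is bounded, measurable in $q$, and depends on finitely many coordinates of $s$. Then $\Lambda\mapsto\int f\,d\Lambda$ is continuous on $\mathbb M$. Indeed, the finitely many functions of $q$ involved can be approximated in $L^1$ by continuous ones, and the first marginal is fixed. The same continuity holds for uniform limits of such functions $f$.

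Each $\Lambda\in\mathbb M$ generates flows $m_t^\Lambda(p,z_1,\dots,z_t)$ recursively. The flow in period $t$ is the $\Lambda$-integral of the probability that $(q,s)$ chooses $R$. This probability is a function of the above kind, and is continuous in the earlier flows. By induction and dominated convergence, $\Lambda_j\to\Lambda$ implies $m_t^{\Lambda_j}\to m_t^\Lambda$ pointwise.

Let $J(q,s,\Lambda)$ be the expected discounted gain of $s$ for rank $q$ against these flows. Since $\rho_q\le\rho<1$, it is the uniform limit of its finite-horizon truncations. Hence $\sup_s|J(q,s,\Lambda_j)-J(q,s,\Lambda)|\to0$ for each $q$. It follows that
$$(\Lambda',\Lambda)\mapsto\int J(q,s,\Lambda)\,\Lambda'(dq,ds)$$
is jointly continuous. It is also affine in $\Lambda'$.

The Kakutani–Fan–Glicksberg theorem [3] gives a $\Lambda$ which maximizes this expression against itself. By the measurable maximum theorem [3], best replies can be selected measurably in $q$. So $\Lambda$ is concentrated on best replies. Drawing $s$ from its conditional law given $q$, by means of $\zeta$, gives an equilibrium. □

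### A.2 Proof of Theorem 8

Statement 1 implies statement 2 by Theorem 5. For the converse, say that gain vectors $u$ and $u'$ *cross* if there are lotteries $\alpha,\beta$ with
$$u\cdot\alpha>0>u'\cdot\alpha,\qquad u'\cdot\beta>0>u\cdot\beta. \tag{18}$$

Suppose that no such $\beta$ exists. The convex set of pairs $(u\cdot\nu,u'\cdot\nu)$ then misses an open quadrant. Separation gives $b,b'\ge0$, not both zero, with $bu\ge b'u'$. Both numbers are positive, because gain vectors have coordinates of both signs. The case where no $\alpha$ exists is symmetric.

Thus, if no two classes cross, the transitive relation "$u'$ is at most a positive multiple of $u$" is complete. We can then order the classes and rescale them one after the other, which gives statement 1. It remains to construct a fluctuating equilibrium when two classes $u,u'$ cross.

*The lotteries.* Let $e_1$ and $e_n$ be the sure lotteries on $x_1$ and $x_n$. The map $\nu\mapsto(u\cdot\nu,u'\cdot\nu)$ sends $e_1,e_n,\alpha,\beta$ into the four open quadrants. The same holds for nearby lotteries with positive coordinates. Some convex combination $\nu^\circ$ of the latter therefore satisfies $u\cdot\nu^\circ=u'\cdot\nu^\circ=0$.

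Let $f$ be a positive multiple of $e_1-e_n$ such that $\nu^\circ\pm2f$ have positive coordinates. Moving $\alpha$ and $\beta$ towards $\nu^\circ$ along segments preserves (18). Once they are close enough, the five lotteries
$$\alpha+2f,\quad\alpha+f,\quad\beta,\quad\alpha-f,\quad\alpha-2f \tag{19}$$
have positive coordinates and are strictly increasing in the stochastic order.

*The messages.* Take a group $A$ in class $u$ and a group $B$ in class $u'$, both of mass $\eta>0$. The other drivers get no message. In each period $t\ge1$ they take the road they prefer when $R$ offers $(\alpha+\beta)/2$. Let $b$ now denote the mass of those who take $R$.

The common condition takes three values and has no direct effect on travel times. For $t\ge1$, the message $\xi_t$ advises members of $A$ and $B$ to take $R$ with the probabilities below, and $S$ otherwise. Here $\tau>0$ is small.

| $Z_t$ | Probability | Group $A$ | Group $B$ | Flow if the advice is followed |
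|---|---|---|---|---|
| 1 | 1/4 | $1-2\tau$ | $0$ | $b+\eta(1-2\tau)$ |
| 2 | 1/2 | $0$ | $1-\tau$ | $b+\eta(1-\tau)$ |
| 3 | 1/4 | $1$ | $0$ | $b+\eta$ |

These three flows lie in $(0,1)$. Let $\nu$ take the values (19) at $0$, at these flows and at $1$, and be linear in between. Then (A1)–(A3) hold.

*Optimality.* Consider the lottery expected by a driver given her advice. As $\tau\to0$, it tends to $\alpha$ for a member of $A$ who is advised $R$, and to $\beta$ if she is advised $S$. For a member of $B$, the limits are $\beta$ and $\alpha$ respectively. By (18), following the advice maximizes the current gain when $\tau$ is small. The other drivers face exactly $(\alpha+\beta)/2$.

The $Z_t$ are independent, so no choice brings information about future flows. Maximizing the current gain is therefore optimal. In period $0$, let the drivers play a static Wardrop equilibrium. We obtain an equilibrium in which $m_1,m_2,\dots$ are i.i.d. with three distinct values. □

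### A.3 Proof of Proposition 12

Here $m_t$ is a function of $p$ alone, so it converges in every state. Choose $p_0$ with $w(p_0)=w_-$. By (14), $m_t\to w_-$ in state $p_0$. By strict sorting, $u_q\cdot\nu_t$ then has a negative limit for every $q>w_-$. We first show that these drivers take $R$ only finitely often in state $p_0$.

Let $G_t=a_t\sum_iu_q^i\mathbf 1_{\{X_{t+1}=x_i\}}$ be the realized gain, and let $W_t=\mathbb E[\sum_{l\ge0}\rho^lG_{t+l}\mid\mathcal H_t]$. By (4) and (5), $W_t\ge0$. Hence
$$W_t=\mathbb E[G_t+\rho W_{t+1}\mid\mathcal H_t]\le\mathbb E[G_t+W_{t+1}\mid\mathcal H_t].$$
So $\sum_{s<t}G_s+W_t$ is a submartingale with bounded increments. A martingale with bounded increments almost surely either converges or oscillates between $-\infty$ and $+\infty$. By the Doob decomposition, $\sum_{s<t}G_s$ therefore tends to $-\infty$ with probability zero.

Let $N_t=\sum_{s<t}a_s$. The $(\mathcal G_t)$-martingale $\sum_{s<t}(G_s-a_s\,u_q\cdot\nu_s)$ has predictable quadratic variation at most a constant times $N_t$. By the strong law for martingales, it is $o(N_t)$ on $\{N_t\to\infty\}$. On the event $\{p=p_0,\ q>w_-,\ N_t\to\infty\}$ we would thus have $\sum_{s<t}G_s\to-\infty$. So this event is null.

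Consequently, for almost every $(q,\zeta)$ with $q>w_-$, there is a finite, possibly empty, list of travel times on $R$ after which the strategy never takes $R$ again. By (A1), this list has positive probability in every state.

Now let $w(p)>w_-$. In state $p$, a positive mass of drivers with $q<w(p)$ have $\overline a=0$. If $m_\infty=w(p)$, all ranks above $w(p)$ have $g_\infty<0$, hence $\overline a=0$ as well. Then (13) gives $m_\infty<w(p)$, a contradiction. With (14), this proves the Proposition. □
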